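# The price of joint normality in models for grid point and response processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint models for longitudinal data with informative observation times describe the log-intensity of the times and the response curve by two vectors of Gaussian scores, and assume that these vectors are jointly Gaussian. We keep both marginal distributions, leave the dependence unrestricted, and ask how well the cross-covariance of the scores can be estimated from $n$ subjects. The parametric rate is never attained, and the loss is governed by the linear span of the $p$ intensity components. Under nondegeneracy conditions, the minimax rate is $n^{-1/2}(\log\log n)^{p+2}$ if the span contains only contrasts. It is $n^{-1/2}\exp\{\Theta((\log n)^{3/4})\}$ if the span contains a positive function but not the constants. If the span contains the constants, the rate is $\exp\{-(1+o(1))(\log\log n)^2/(2\tau^2)\}$, for an explicit $\tau$. A polynomial rate is thus available exactly when the log-intensity has no random intercept.

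## 1 Introduction

The times at which a subject is observed often carry information about the curve being measured. Patients visit a clinic more often when they are unwell, and bidders are drawn to auctions where the price looks low. Gervini and Baur (2017) model such data as a replicated marked Cox process. The log-intensity of the times has a vector $u$ of principal component scores, the response curve has a vector $v$, and the object of inference is $\Sigma_{uv}=\operatorname{cov}(u,v)$. They adopt joint normality of $(u,v)$ as a working model and obtain $\sqrt n$-consistent estimators.

In their auction example, normality is examined through a probability plot of each score. Suppose that such checks could be made perfect, so that $u$ and $v$ were known to be normal, with known variances, means and components. How much of the precision for $\Sigma_{uv}$ would remain if the two vectors could be coupled in any way?

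We show that the answer depends on the shapes of the intensity components. Gervini and Baur distinguish size components from contrasts as an aid to interpretation, and this distinction turns out to determine the minimax rate. With contrasts alone, the price of dropping joint normality is a power of $\log\log n$. A strictly positive size component raises the price, but the rate is still $n^{-1/2+o(1)}$. If some combination of the components is exactly constant, every estimator converges more slowly than any power of $1/\log n$. The familiar random-intercept model is therefore the one that leans most heavily on joint normality.

Latent Gaussian models for dependence between points and marks go back at least to Diggle et al. (2010). For replicated processes, Xu et al. (2022) estimate the cross-covariance function nonparametrically from pairs of points, using identities that rest on joint normality. Without that assumption the problem concerns a linear functional of a mixing distribution. For Poisson counts, mixing densities have been studied by Hengartner (1997) and Roueff and Rydén (2005), and functionals by Cavalier and Hengartner (2009). The closest result we know is that of Ali (2026), who finds the minimax exponent, on the scale $\log n/\log\log n$, for a latent proportion that depends arbitrarily on a total intensity confined to a compact subset of $(0,\infty)$. Failure of the parametric rate under unrestricted heterogeneity is a known phenomenon (Escanciano, 2020), and approximately unbiased estimation is a known remedy in panel models (Beyhum et al., 2026). Our methods belong to the tradition of polynomial approximation and two-point bounds (Wu and Yang, 2019; Polyanskiy and Wu, 2019). To our knowledge, neither the rates below nor their dependence on the components has appeared before.

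## 2 Latent variable model

Each subject has a log-intensity and a response curve on $[0,1]$,
$$
\log\lambda_u(x)=\mu(x)+u^T\phi(x),\qquad G(x)=\nu(x)+v^T\psi(x),
$$
where $\phi=(\phi_1,\dots,\phi_p)^T$ and $\psi=(\psi_1,\dots,\psi_q)^T$ are orthonormal systems in $L^2[0,1]$. Given $(u,v)$, the grid $X=\{x_1,\dots,x_N\}$ is a Poisson process with intensity $\lambda_u$. The responses are $y_j=G(x_j)+\eta_j$, with independent $N(0,\sigma_\eta^2)$ errors. We observe the points and responses of $n$ independent subjects, including those with $N=0$. The expected count given $u$ is $A(u)=\int\lambda_u$.

Fix positive definite diagonal matrices $\Sigma_u$ and $\Sigma_v$. Let $\mathcal P$ be the set of all laws of $(u,v)$ with marginals $N(0,\Sigma_u)$ and $N(0,\Sigma_v)$. Except in Theorem 2, everything but $P\in\mathcal P$ is known. The minimax risk is
$$
\mathcal R_n=\inf_{\hat\Sigma}\sup_{P\in\mathcal P}\big(E_P|\hat\Sigma-\Sigma_{uv}|^2\big)^{1/2},
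$$
where $|\cdot|$ is the Euclidean or Frobenius norm.

Let $\Phi$ be the span of $\phi_1,\dots,\phi_p$, and let $K$ be the convex hull of $\phi([0,1])$. Every model has exactly one of four types.

- **(a) Contrast type.** Every nonzero function in $\Phi$ takes both signs. Equivalently, $0$ is interior to $K$.
- **(b) Size type.** $\Phi$ contains a strictly positive function, but $1\notin\Phi$.
- **(c) Intercept type.** $1\in\Phi$. We then write $a^T\phi\equiv1$, and $|a|=1$ by orthonormality.
- **(d) Borderline type.** $\Phi$ contains a nonzero nonnegative function, but no strictly positive one. Equivalently, $0$ is on the boundary of $K$.

For type (c), define
$$
\tau^2=\min_{t\in K}t^T\Sigma_ut>0 .
$$
This is the least variance of a weighted average of the log-intensity. The same minimum-energy quantity governs high minima of Gaussian processes (Adler et al., 2014).

## 3 Approximately unbiased estimation

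Our estimators are averages over subjects of a statistic $D$ whose conditional mean is close to $uv^T$. To see what is available, let
$$
\mathcal M(t)=E\big(e^{u^Tt}v^T\big),\qquad\text{so that}\quad \Sigma_{uv}=\nabla\mathcal M(0).
$$
Sums over $(m+1)$-tuples of observed points estimate integrals of $\mathcal M\{\phi(x_0)+\dots+\phi(x_m)\}$. The data therefore give direct access to $\mathcal M$ on the additive semigroup generated by the curve $\phi$.

Under joint normality, $\mathcal M(t)=t^T\Sigma_{uv}\,Ee^{u^Tt}$, and pairs of points suffice. Let $\rho_1(x)=E\lambda_u(x)$ and $\rho_2(x,x')=E\lambda_u(x)\lambda_u(x')$. Then
$$
\sum_{j\ne l}\frac{\phi(x_l)\{y_j-\nu(x_j)\}\psi(x_j)^T}{\rho_2(x_j,x_l)}-\Big(\int\phi\Big)\sum_j\frac{\{y_j-\nu(x_j)\}\psi(x_j)^T}{\rho_1(x_j)}
$$
is unbiased for $\Sigma_{uv}$ and has finite variance. This is a version of the identity used by Xu et al. (2022). It gives the rate $n^{-1/2}$ for all four types.

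For a general coupling, the shape of the semigroup matters. In type (a) it is all of $\mathbb R^p$, and we only have to differentiate an analytic function. In type (b) it contains a cone but stays away from the origin, so we have to extrapolate. In type (c) it lies in the hyperplanes $a^Tt=1,2,\dots$, and these do not determine $\mathcal M$. We must then use the probabilities of the counts and not only their moments. The three constructions are given in the Supplementary Material.

## 4 Asymptotics

Throughout, $L=\log n$ and $\ell=\log\log n$. Let $H$ be the law of $T=\sum_j\phi(x_j)$ when $u=0$. It has an atom at the origin, because the grid may be empty. We use the following assumptions.

**A1** The functions $\mu$ and $\phi$ are twice continuously differentiable on $[0,1]$, and $\nu$ and $\psi$ are continuous.

**A2** A linear combination of the $\phi_k$ that is constant on a nondegenerate interval is constant on $[0,1]$. No nontrivial linear combination of the $\psi_k$ vanishes on such an interval.

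**A3** $H\{t:0<|t|\le r\}=O(r^p)$ as $r\to0$.

Assumption A2 holds for real-analytic components. It is used only in the upper bounds for types (a) and (c).

Assumption A3 is generic: for any $\phi$, it holds for $\phi-t_*$ for almost every $t_*\in\mathbb R^p$. Indeed, the probability in A3 is then at most that of the event $\{N\ge1,\ |N^{-1}\sum_j\phi(x_j)-t_*|\le r\}$, and every finite measure has finite upper density almost everywhere. Re-orthonormalizing the components does not affect A3.

**Theorem 1.** *Assume A1. There are constants $c,C>0$ such that the following hold for all large $n$.*

*(a) For the contrast type, $\sqrt n\,\mathcal R_n\ge c\ell^2$. Under A2 and A3,*
$$c\,\ell^{\,p+2}\le\sqrt n\,\mathcal R_n\le C\ell^{\,p+2}.$$

*(b) For the size type,*
$$\exp(cL^{3/4})\le\sqrt n\,\mathcal R_n\le\exp(CL^{3/4}).$$

*(c) For the intercept type, $\mathcal R_n\ge\exp\{-(1+o(1))\ell^2/(2\tau^2)\}$. Under A2,*
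$$\lim_{n\to\infty}\frac{\log\mathcal R_n}{\ell^2}=-\frac1{2\tau^2}.$$

*(d) For the borderline type,*
$$cL^{3/2}\le\sqrt n\,\mathcal R_n\le\exp(CL^{3/4}).$$

In particular, under A1 alone, $\sqrt n\,\mathcal R_n\to\infty$ for every model, and $\mathcal R_n$ decays polynomially if and only if $1\notin\Phi$.

The lower bounds compare the independent Gaussian model with alternatives whose density ratio to it tends to one uniformly. They remain valid if each response curve is observed in full and without noise. The upper bounds use marginal normality only through $Ee^{t^Tu}\le\exp(t^T\Sigma_ut/2)$ and the analogous inequality for $v$. Knowing that the marginals are normal therefore does not improve the rates in (a)–(c).

The nearly parametric rate survives when the functional parameters are estimated in a spline space, as in Gervini and Baur (2017). Because the signs of the components are then arbitrary, we state the result for
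$$\Gamma(x,x')=\operatorname{cov}\{\log\lambda_u(x),G(x')\}=\phi(x)^T\Sigma_{uv}\psi(x').$$

**Theorem 2.** *Suppose that $\mu$, $\nu$ and all components belong to a known finite-dimensional space $\mathcal B\subset C^2[0,1]$. Suppose also that $p$ is known and that $\Sigma_u$ has distinct diagonal entries. All other parameters are unknown. There is an estimator $\hat\Gamma_n$ such that, whenever $1\notin\Phi$ and for every $P\in\mathcal P$,*
$$\|\hat\Gamma_n-\Gamma\|_\infty=O_P\{n^{-1/2}\exp(CL^{3/4})\},$$
*where $C$ depends on the parameters.*

The same condition decides whether moment methods can work at all. The marked product density of order $m$ is $E\prod_{j=1}^m\lambda_u(x_j)f(y_j\mid x_j,v)$, where $f$ is the conditional density of a response.

**Theorem 3.** *Under A1, the marked product densities of all orders determine $\Sigma_{uv}$ over $\mathcal P$ if and only if $1\notin\Phi$. If $1\in\Phi$, some $P\in\mathcal P$ has $\Sigma_{uv}\neq0$ and the same product densities as the independent coupling.*

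## 5 Examples

All four types occur with a single linear component. Take $p=q=1$, $\psi\equiv1$ and
$$\phi(x)=\cos\theta+\sqrt{12}\,(x-\tfrac12)\sin\theta,\qquad 0\le\theta\le\pi/2 .$$
Assumptions A1 and A2 hold. So does A3 for $\theta>0$, since $H$ then has a bounded density apart from its atom. Theorem 1 gives the following rates.

| Angle | Type | $\mathcal R_n$ |
|---|---|---|
| $\theta=0$ | intercept | $\exp\{-(1+o(1))\ell^2/(2\operatorname{var}u)\}$ |
| $0<\theta<\pi/6$ | size | $n^{-1/2}\exp\{\Theta(L^{3/4})\}$ |
| $\theta=\pi/6$ | borderline | $n^{-1/2+o(1)}$ |
| $\pi/6<\theta\le\pi/2$ | contrast | of order $n^{-1/2}\ell^3$ |

Adding components does not remove the effect of an intercept. If $\phi_1\equiv1$, then every $t\in K$ has first coordinate one, and $K$ contains $\int\phi=(1,0,\dots,0)^T$. Hence $\tau^2=\operatorname{var}u_1$, whatever the other components are.

The simulations of Gervini and Baur (2017) use $\phi(x)=\sqrt2(\sin\pi x,\sin2\pi x)^T$. Here $\phi_1\ge0$ and $\phi(0)=0$, so the model is of borderline type. Its cross-covariance is estimable at the rate $n^{-1/2+o(1)}$ under any coupling, but not at the rate $n^{-1/2}$.

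## 6 Discussion

Joint normality of the scores is worth only a subpolynomial factor when the intensity components cannot produce a constant. When they can, it is responsible for the whole polynomial rate.

These are statements about $n\to\infty$ in a fixed model. To leading logarithmic order, the rate in Theorem 1(c) is the probability that a subject's expected count is below $1/\log n$. When nearly all subjects have many points, this probability is very small at realistic sample sizes. The result matters most for sparse grids with strong heterogeneity. The constants in (b) also cannot be uniform as a size component approaches a constant. Our estimators were designed to establish rates, and we have not studied them numerically.

We have not found the exact order for the borderline type or the constant in the exponent for the size type. Nor do we know whether A2 can be removed.

# Supplementary Material

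## S1 Notation

We subtract $\nu(x_j)$ from $y_j$ and so take $\nu=0$. The sample size is always assumed large. Constants $c,C>0$ may change from line to line, but do not depend on $n$, $u$, $v$ or $P$. We write $E_{u,v}$ for expectation given the scores, $\gamma$ for the density of $u$, and $\tilde f(t)=\int f(u)e^{u^Tt}du$ for the Laplace transform of a function $f$.

Since $\phi$ is Lipschitz,
$$
c(1+|u|)^{-1}e^{\max_xu^T\phi(x)}\le A(u)\le Ce^{\max_xu^T\phi(x)}. \tag{1}
$$
Since $|T|\le CN$,
$$
\int e^{r|t|}H(dt)\le\exp(Ce^{Cr}),\qquad r\ge0. \tag{2}
$$

The Chebyshev polynomials $\mathcal T_d$ satisfy $|\mathcal T_d|\le1$ and $|\mathcal T_d'(y)|\le\min\{d^2,d(1-y^2)^{-1/2}\}$ on $[-1,1]$. Also $\mathcal T_d'(1)=d^2$, and the absolute coefficients of $\mathcal T_d$ sum to at most $3^d$.

The Laguerre polynomials $\mathcal L_j(x)=\sum_i\binom ji(-x)^i/i!$ satisfy (Szegő, 1975)
$$
(1-\zeta)\sum_j\mathcal L_j(x)\zeta^j=e^{-x\zeta/(1-\zeta)}\quad(|\zeta|<1),\qquad |\mathcal L_j(x)|\le e^{x/2}\quad(x\ge0). \tag{3}
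$$
The explicit sum gives $0<\mathcal L_j(-x)\le e^{2\sqrt{jx}}$ for $x\ge0$, and $\int_0^\infty e^{-sx}\mathcal L_j(x)dx=(s-1)^j/s^{j+1}$ for $s>0$.

## S2 Lower bounds in Theorem 1

We attach a signed perturbation of the law of $u$ to a binary function of $v$. Ali (2026) uses a similar device.

**Lemma 1.** *If $|h|\le1$ and $E[E\{h(u)\mid X\}^2]\le C/n$, then $\mathcal R_n\ge c\,|E\,uh(u)|$.*

*Proof.* Let $P_0$ be the independent coupling and $\bar h=h-Eh(u)$. Let $P_1$ have density $1+\frac12\bar h(u)\operatorname{sgn}v_1$ with respect to $P_0$. Then $P_1\in\mathcal P$, and its cross-covariance is $\frac12E\{uh(u)\}E(v\operatorname{sgn}v_1)^T$.

The responses have the same conditional law given $(X,v)$ under both couplings. The likelihood ratio of $(X,v)$ is $1+\frac12E(\bar h\mid X)\operatorname{sgn}v_1$. The $\chi^2$ divergence is therefore at most $C/n$ for one subject, and is bounded for $n$ subjects. The two-point bound (Tsybakov, 2009, Theorem 2.2) completes the proof. ∎

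**Lemma 2.** *Let $Q$ have compact support, with $|Q|\le\gamma e^{A(0)-A}$ and $\int\tilde Q^2dH\le C/n$. Then $\mathcal R_n\ge c\,|\int\nabla\tilde Q\,dH|$.*

*Proof.* Take $h=Qe^{A-A(0)}/\gamma$. The law of $X$ given $u$ has density $e^{u^TT-A(u)+A(0)}$ with respect to its law at $u=0$. Hence $E(h\mid X)=\tilde Q(T)/m(T)$, where
$$m(t)=\int e^{u^Tt-A(u)+A(0)}\gamma(u)du\ge c\int_{|u|\le1}e^{u^Tt}du\ge c .$$
It follows that $E\{E(h\mid X)^2\}=\int\tilde Q^2m^{-1}dH\le C/n$. Finally, $\int e^{u^Tt}H(dt)=e^{A(u)-A(0)}$ gives $E\,uh(u)=\int\nabla\tilde Q\,dH$. Apply Lemma 1. ∎

### Contrast type

Let $p'=p$ if A3 holds and $p'=0$ otherwise. Set $R=\epsilon\ell$, $\omega=R\ell/(2\pi)$ and $d=\lceil L^{1/2}\rceil$, where $\epsilon$ is small. Choose a real odd Schwartz function $F$ with $\partial_1F(0)=1$ whose Fourier transform is supported in the unit ball. We first approximate $F(\omega t)$ by a polynomial.

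The map $\zeta\mapsto z=(4R/\pi)\arctan\zeta$ takes the unit disc onto the strip $|\operatorname{Re}z|<R$. Write $e^{zs}=\sum_jM_j(s)\zeta^j$, so that $M_j$ is a polynomial of degree $j$. The function $\arctan$ has bounded $L^2$ means on circles in the disc. Cauchy's formula therefore gives, for real $s$,
$$|M_j(s)|\le e^{R|s|},\qquad |M_j'(s)|\le CRe^{R|s|}.$$
Replacing $\arctan$ by its majorant $\operatorname{artanh}$ and evaluating at $\zeta=1/2$ shows that the absolute coefficients of $M_j$ sum to at most $2^je^R$.

If $z=i\xi$ with $|\xi|\le\omega$, then $|\zeta|\le\tanh(\ell/8)\le1-L^{-1/4}$. Truncating the series at $j=d$ thus approximates $e^{i\xi s}$ and its derivative in $s$ to within $CRL^{1/4}e^{-L^{1/4}}e^{R|s|}$. Multiply these approximations over the $p$ coordinates, integrate against the Fourier transform of $F$, and take the real part. This gives a polynomial $V$, of degree at most $d$ in each variable and with absolute coefficient sum at most $e^{Cd}$, such that
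$$
|V(t)-F(\omega t)|+|\nabla\{V(t)-F(\omega t)\}|\le e^{-L^{1/5}}e^{pR|t|}. \tag{4}
$$

Let $g_0$ be the probability density proportional to $\prod_i(1-u_i^2)_+^{d+1}$, and put
$$Q=n^{-1/2}\omega^{p'/2}\,V(-\partial)g_0 .$$
Then $Q$ is supported in $[-1,1]^p$, and $\|Q\|_\infty\le n^{-1/2}e^{Cd\log d}\to0$. Integration by parts gives $\tilde Q=n^{-1/2}\omega^{p'/2}V\tilde g_0$. Moreover $\tilde g_0(0)=1$ and $|\tilde g_0|+|\nabla\tilde g_0|\le Ce^{p|t|}$.

By (2) and (4), replacing $V(t)$ by $F(\omega t)$ in the two integrals of Lemma 2 causes errors of at most $\exp(-L^{1/5}+CL^{C\epsilon})$, apart from the scale factors in $Q$. Here $C$ does not depend on $\epsilon$, so these errors are negligible when $\epsilon$ is small.

Now $F(0)=0$ and $F(t)^2\le C(1+|t|)^{-p-1}$. Splitting $\{0<|t|\le1\}$ into dyadic shells, and using (2) for $|t|>1$, gives
$$\int F(\omega t)^2\tilde g_0(t)^2H(dt)\le C\omega^{-p'} .$$
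By dominated convergence,
$$\omega^{-1}\int\partial_1\{F(\omega t)\tilde g_0(t)\}H(dt)\to H\{0\}>0 .$$
Lemma 2 yields $\sqrt n\,\mathcal R_n\ge c\,\omega^{1+p'/2}\ge c\,\ell^{2+p'}$. ∎

### Size and borderline types

Choose $b\ne0$ with $b^T\phi\ge1$ in type (b), and with $b^T\phi\ge0$ in type (d). Set $R=\sqrt L$ and $d=\lfloor\epsilon L\rfloor$. Define
$$V(y)=(1-y)\,\mathcal T_d(e^{1/R}y)\ \text{ in type (b)},\qquad V(y)=\mathcal T_d(y)\ \text{ in type (d)}.$$
In both cases $V(y)=\sum_{j\le d+1}c_jy^j$ with $\sum|c_j|\le C^d$. With $g_0$ the uniform density on the unit ball, put
$$Q(u)=n^{-1/2}\sum_jc_j\,g_0(u+jb/R),\qquad\text{so that}\quad\tilde Q(t)=n^{-1/2}V(e^{-b^Tt/R})\,\tilde g_0(t).$$
On the support of $Q$ we have $A(u)\le C$ and $\gamma(u)\ge ce^{-C\epsilon^2L}$, while $|Q|\le Cn^{-1/2}e^{C\epsilon L}$. The first condition of Lemma 2 therefore holds for small $\epsilon$. The second holds because $|V(e^{-b^Tt/R})|\le1$ for $H$-almost every $t$.

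In type (b), almost every $t\ne0$ has $b^Tt\ge1$, and there $|V'(e^{-b^Tt/R})|\le Cd^2$. At $t=0$ we have $V(1)=0$ and
$$|V'(1)|=\cosh\{d\operatorname{arcosh}e^{1/R}\}\ge\tfrac12e^{d/\sqrt R},$$
because $\cosh x\le e^{x^2/2}$. Hence
$$\sqrt n\,\Big|\int\nabla\tilde Q\,dH\Big|\ge cR^{-1}e^{d/\sqrt R}-Cd^2\ge\exp(cL^{3/4}).$$

In type (d), the derivative $V'(e^{-b^Tt/R})$ is bounded by $d^2$ and equals $d^2$ when $b^Tt=0$. For each fixed $t$ with $b^Tt>0$, it is $O(d\sqrt R)=o(d^2)$. By dominated convergence,
$$\sqrt n\,Rd^{-2}\int\nabla\tilde Q\,dH\to-b\int_{b^Tt=0}\tilde g_0\,dH\ne0 .$$
Since $d^2/R\ge cL^{3/2}$, Lemma 2 gives both lower bounds. ∎

### Intercept type

Fix $\epsilon>0$. Set $\beta=L^{1+\epsilon}$, and choose $\theta<1/2$ with $(2+\epsilon)\theta>1$. We use a classical function with vanishing moments, of the kind introduced by Stieltjes (1894):
$$\rho(z)=\exp(-z^\theta\cos\pi\theta)\,\sin(z^\theta\sin\pi\theta),\qquad z>0 .$$
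Its Mellin transform is $\int_0^\infty z^{s-1}\rho(z)dz=\theta^{-1}\Gamma(s/\theta)\sin\pi s$, where $\Gamma$ denotes Euler's function. Thus $\int\rho=0$ and $\int\rho(z)\log z\,dz\ne0$. By continuity, we can fix $z_0>0$ with $\int\rho(z)\log(z+z_0)dz\ne0$.

Let $f_j(z)=e^{-z}z^j/j!$. We claim that
$$
\sum_{j\ge0}\Big|\int_0^\infty\rho(z)f_j\{(z+z_0)/\beta\}dz\Big|\le1/n. \tag{5}
$$
On the closed upper half-plane, let $Z(z)=\exp\{-(e^{-i\pi}z)^\theta\}$. This function is real on the negative axis and has imaginary part $\rho$ on the positive axis. It satisfies $|Z(z)|\le\exp(-|z|^\theta\cos\pi\theta)$. Each integral in (5) is therefore the imaginary part of the integral of $Z(z)f_j\{(z+z_0)/\beta\}$ over $[-\beta L,\infty)$.

Deform this path so that it runs vertically from $-\beta L$ to $-\beta L+i\beta L$, and then horizontally to the right. On the new path $|z|\ge\beta L$, and
$$\sum_j|f_j\{(z+z_0)/\beta\}|=e^{\{|z+z_0|-\operatorname{Re}(z+z_0)\}/\beta}\le e^{3L}.$$
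The sum in (5) is then at most $C\exp\{3L-c(\beta L)^\theta\}$. This proves the claim, since $(\beta L)^\theta/L\to\infty$.

Let $t_0\in K$ attain $\tau^2$, and put $u_*=\Sigma_ut_0/\tau^2$. The first-order condition for $t_0$ gives $\min_xu_*^T\phi(x)=1$. Also $u_*^T\Sigma_u^{-1}u_*=\tau^{-2}$. Use the coordinates
$$u=-u_*\log\beta+w+sa,\quad w\perp a,\qquad z=\beta A(u)-z_0 .$$
For $|w|\le1$, (1) gives $c/\ell\le\beta A(-u_*\log\beta+w)\le C$. Hence $s-\log(z+z_0)$ depends only on $w$, and is $O(\log\ell)$. Also $du=dw\,dz/(z+z_0)$, where $dw$ is a unit point mass if $p=1$. Define
$$h(u)=\delta_n\frac{(z+z_0)\rho(z)}{\gamma(u)}\,1\{|w|\le1,\ z>0\},\qquad\delta_n=\exp\Big\{-\frac{(1+\epsilon)^4\ell^2}{2\tau^2}\Big\}.$$
On the support of $h$,
$$-\log\gamma(u)\le(1+\epsilon)^3\ell^2/(2\tau^2)+C\log^2\ell+C\log^2(z+z_0).$$
The decay of $\rho$ absorbs the last term, so $\|h\|_\infty\to0$.

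We have $h\gamma\,du=\delta_n\rho(z)\,dz\,dw$. Given $w$ and $N$, the law of the points does not depend on $z$, and $N$ is Poisson with mean $(z+z_0)/\beta$. Thus (5) gives
$$E\{E(h\mid X)^2\}\le E|E(h\mid X)|\le C/n .$$
Finally, $a^Tu$ equals $\log(z+z_0)$ plus a function of $w$, and $\int\rho=0$. Therefore $|E\,a^Tu\,h(u)|=c\,\delta_n$. Apply Lemma 1 and let $\epsilon\downarrow0$. ∎

## S3 Upper bounds in Theorem 1

Choose $r_n=C_1\sqrt L$ so that $P(|u|>r_n)\le n^{-2}$, and let $I_n=1\{|u|\le r_n\}$. Given a one-subject statistic $D$, average it over the subjects. Project the average onto the ball of radius $(\operatorname{tr}\Sigma_u\operatorname{tr}\Sigma_v)^{1/2}$, which contains $\Sigma_{uv}$. With probability at least $1-1/n$, the average of $D$ equals that of $DI_n$. Also $E|uv^T|(1-I_n)\le C/n$. Hence
$$
\mathcal R_n\le\sup_{P\in\mathcal P}\Big[E\{|E_{u,v}D-uv^T|I_n\}+n^{-1/2}\{E|D|^2I_n\}^{1/2}\Big]+Cn^{-1/2}. \tag{6}
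$$
We allow $D$ to be randomized. By Jensen's inequality, averaging the final estimator over the randomization does not increase its risk.

### Two constructions

The first construction estimates Laplace transforms.

**Lemma 3.** *Suppose $1\notin\Phi$. There are an invertible matrix $M$ and a constant $C$ with the following property. For every square-integrable $k:\mathbb R^p\to\mathbb R^p$ with compact support in $M[1,\infty)^p$, there is a statistic $U_k$ such that $E_{u,v}U_k=\tilde k(u)v^T$ and*
$$
E_{u,v}|U_k|^2\le(1+|v|^2)\int|k(t)|^2\exp\big[C(1+|t|)\{|u|+\log(2+|t|)\}\big]dt. \tag{7}
$$
*In type (a), the support may be any compact set.*

*Proof.* Let $\Pi$ be the image of Lebesgue measure under $\phi$. Since $1\notin\Phi$, the vectors $\phi'(x)$ span $\mathbb R^p$. The map $(x_1,\dots,x_p)\mapsto\sum\phi(x_i)$ is therefore a local diffeomorphism somewhere. So, with $m_0=p$, the convolution $\Pi^{*m_0}$ dominates a positive multiple of Lebesgue measure on a ball $B(t_1,2\delta)$. We may assume $\delta<|t_1|$. By induction on $J$,
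$$
\Pi^{*m_0J}(dt)\ge c^Jdt\quad\text{on }B(Jt_1,J\delta). \tag{8}
$$
The induction step uses the fact that $B(t,2\delta)\cap B(0,J\delta)$ contains a ball of radius $\delta/2$ whenever $|t|<(J+1)\delta$.

Put $B_J=B(Jt_1,J\delta-\|\phi\|_\infty)$, and choose a basis $b_1,\dots,b_p$ of vectors in $B(t_1,\delta/2)$. Suppose $t=\sum z_ib_i$, with all $z_i\ge0$ and $\sum z_i$ large. Then $t\in B_J$ for $J=\lceil\sum z_i\rceil$, and $J\le C|t|$. Take $M$ to be a large multiple of the matrix with columns $b_i$.

In type (a), we can write $-t_1=\sum_i\alpha_i\phi(x_i)$ with finitely many $\alpha_i\ge0$. The point $\sum\lfloor J\alpha_i\rfloor\phi(x_i)$ lies in the support of a convolution power of $\Pi$, and is within a bounded distance of $-Jt_1$. Convolve that power with the measure in (8), for one large $J$. This shows that, after changing $m_0$ and $\delta$, we may take $t_1=0$ in (8). The balls $B_J$ then cover $\mathbb R^p$.

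In either case $k=\sum_Jk_J$, a finite sum with disjoint supports, where $k_J$ vanishes outside $B_J$ and $J\le C(1+|t|)$ wherever $k_J(t)\neq0$. Let $m=m_0J$. Let $r_J\le c^{-J}$ be the density of Lebesgue measure on $B(Jt_1,J\delta)$ with respect to $\Pi^{*m}$. Define
$$
U_J=\sum_{x_0,\dots,x_m}\frac{k_J\{\phi(x_0)+t'\}\,r_J(t')\,y_0\,\psi(x_0)^T}{\prod_{i=0}^me^{\mu(x_i)}},\qquad t'=\sum_{i=1}^m\phi(x_i),
$$
where the sum is over ordered tuples of distinct points of $X$. The multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4) gives
$$E_{u,v}U_J=\tilde k_J(u)\,v^T\!\int\psi\psi^T=\tilde k_J(u)v^T .$$
The sum has at most $N^{m+1}$ terms. By the Cauchy–Schwarz inequality and the same formula,
$$E_{u,v}|U_J|^2\le C^J(1+|v|^2)\,E_{u,v}(N+m+1)^{m+1}\int|k_J(t)|^2e^{u^Tt}dt .$$
For a Poisson variable with mean $A$, the identity $EN^j=A\,E(N+1)^{j-1}$ gives $\|N\|_j\le A+j$ by induction. Since $A(u)\le Ce^{C|u|}$, the Poisson moment above is at most $\exp[CJ\{|u|+\log(1+J)\}]$. Set $U_k=\sum_JU_J$, and use $|U_k|^2\le\sum_J2^J|U_J|^2$. ∎

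The second construction uses integration by parts, in the manner of Stein's identity for exponential families (Hudson, 1978). Let $W=a^\perp$ in type (c), and $W=\mathbb R^p$ otherwise. Let $w$ be the projection of $u$ onto $W$. A *block* consists of $m=\dim W+q$ independent points with density $\lambda_u/A(u)$, together with their responses.

**Lemma 4.** *Assume A2, and let $\epsilon'>0$. There is a function $\alpha(u)\in[ce^{-\epsilon'|u|},1]$ with the following property. For each target $\vartheta\in\{w,v,wv^T\}$, there is a randomized procedure that reads $J$ independent blocks and fails with probability $\{1-\alpha(u)\}^J$. Its output $\hat\vartheta$ is zero on failure, and*
$$E_{u,v}\hat\vartheta=[1-\{1-\alpha(u)\}^J]\,\vartheta,\qquad E_{u,v}|\hat\vartheta|^2\le Ce^{\epsilon'|u|}(1+|v|^2).$$
*The constants do not depend on $J$, and the factor $1+|v|^2$ can be omitted for $\vartheta=w$.*

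*Proof.* Let $e=\dim W$. Let $O_1\subset(0,1)^e$ be the open set where $\Delta=[\phi'(x_1),\dots,\phi'(x_e)]$ has rank $e$. The columns of $\Delta$ then span $W$. Let $O_2\subset(0,1)^q$ be the open set where $\Psi=[\psi_l(x_j)]_{j,l}$ is invertible. Partition $[0,1]$ into intervals of length at most $\delta$. By A2, for each such interval $I$, the set $O_1$ meets $I^e$ and $O_2$ meets $I^q$.

Choose $\chi_i=\xi_i^2$, with $\xi_i\in C_c^\infty(O_i)$ and $0\le\xi_i\le1$. Require $\xi_i$ to equal one on a nonempty open subset of each of these intersections. Apply $\chi_1$ to the first $e$ points of a block and $\chi_2$ to the other $q$. Put $\chi=\chi_1\chi_2$ and $\alpha(u)=E_{u,v}\chi$.

On an interval containing a maximizer of $u^T\phi$, (1) gives $\lambda_u/A(u)\ge ce^{-C\delta|u|}$, with $C$ independent of $\delta$. Hence $\alpha(u)\ge ce^{-\epsilon'|u|}$ when $\delta$ is small.

Let $\Xi_1,\dots,\Xi_e$ be the columns of $\Delta(\Delta^T\Delta)^{-1}$, so that $\sum_i\Xi_i\phi'(x_i)^Tu=w$. Let $y$ be the vector of the last $q$ responses. Define
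$$S_1=-\sum_{i=1}^ee^{-\mu(x_i)}\frac{\partial}{\partial x_i}\{\chi_1\Xi_ie^{\mu(x_i)}\},\qquad S_2=\chi_2\Psi^{-1}y .$$
If $e=0$, take $\chi_1=1$ and $S_1=0$. Integration by parts gives $E_{u,v}S_1=wE_{u,v}\chi_1$, and $\chi_1=\xi_1^2$ gives $|S_1|^2\le C\chi_1$. Given the points, $S_2$ has mean $\chi_2v$ and second moment at most $C\chi_2(1+|v|^2)$.

For the three targets, let $S$ be $S_1\chi_2$, $\chi_1S_2$ and $S_1S_2^T$, respectively. Then $E_{u,v}S=\alpha(u)\vartheta$. Read the blocks in turn and accept each with probability $\chi$. Return $S/\chi$ at the first acceptance, and fail if there is none. The mean is as stated. The second moment is at most $E_{u,v}(|S|^2/\chi)/\alpha(u)$, with $0/0=0$, and this gives the stated bound. ∎

### Size and borderline types

This argument uses only $1\notin\Phi$. Let $R=C_2\sqrt L$ with $C_2$ large. For $|s|\le R/10$, put $\zeta=-s/(R-s)$, so that $|\zeta|\le1/9$. Then
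$$\int_1^\infty Re^{-R(z-1)}\mathcal L_j\{R(z-1)\}e^{sz}dz=e^s(1-\zeta)\zeta^j .$$
Set $c_j^{(0)}=\mathcal L_j(-R)$ and $c_j^{(1)}=-R\sum_{i<j}\mathcal L_i(-R)$. Since $s=-R\zeta/(1-\zeta)$, (3) gives
$$e^s(1-\zeta)\sum_jc_j^{(i)}\zeta^j=s^i,\qquad i=0,1 .$$
Define
$$k^{(i)}(z)=Re^{-R(z-1)}\sum_{j\le L}c_j^{(i)}\mathcal L_j\{R(z-1)\}\,1\{1\le z\le L\}.$$
We have $|c_j^{(i)}|\le(1+jR)e^{2\sqrt{jR}}$. Together with (3), this gives
$$|k^{(i)}(z)|\le\exp(CL^{3/4}-Rz/2),$$
and the same bound holds without the indicator for all $z\geq1$. The terms $j>L$ of the series contribute $O(n^{-2})$, because $9>e^2$ and $\sqrt{jR}=o(j)$ in that range. The region $z>L$ also contributes $O(n^{-2})$. Thus
$$\int k^{(i)}(z)e^{sz}dz=s^i+O(n^{-2}),\qquad |s|\le R/10 .$$

Define $k$ by
$$k(Mz)=|\det M|^{-1}M^{-T}\Big(k^{(1)}(z_i)\prod_{l\ne i}k^{(0)}(z_l)\Big)_{i=1}^p .$$
If $C_2$ is large, every coordinate of $M^Tu$ is at most $R/10$ in absolute value when $|u|\le r_n$. For these $u$ we get $\tilde k(u)=u+O(1/n)$.

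On the support of $k$, and for $|u|\le r_n$, the exponent in (7) is at most $C\sqrt L\sum_iz_i$, with $C$ independent of $C_2$. For large $C_2$, it is absorbed by the factor $\exp(-R\sum z_i)$ in the bound on $|k|^2$. Hence
$$E_{u,v}|U_k|^2\le(1+|v|^2)\exp(CL^{3/4}).$$
Apply (6) with $D=U_k$. ∎

### Contrast type

Let $R=C_2\ell$ and $d=\lceil L\rceil$, and put
$$\kappa(z)=1-\{-\tan^2(\pi z/4R)\}^d .$$
On the strip $|\operatorname{Re}z|\le R$, the tangent has modulus at most one. Therefore
$$|\kappa(z)|\le\min\{2,\ d\,|\cos(\pi z/4R)|^{-2}\}\le C\min\{1,\ d\,e^{-\pi|\operatorname{Im}z|/(2R)}\}.$$
For real $|z|\le R/3$ we have $|\kappa(z)-1|\le n^{-2}$, since $\tan(\pi/12)<1/e$.

By Fourier inversion and a contour shift, there is a real function $k_0$ with $\tilde k_0(u)=u\prod_i\kappa(u_i)$ on $[-R,R]^p$. Apply Plancherel's identity with real part at each corner of this cube, and sum over the corners. This gives
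$$
\int|k_0(t)|^2e^{2R|t|}dt\le C(R\ell)^{p+2}\le C\ell^{2p+4}. \tag{9}
$$
Let $k=k_01\{|t|\le L\}$. By (9) and the Cauchy–Schwarz inequality, $\tilde k(u)=u+O(1/n)$ for $|u|\le R/3$.

Split the marked points at random into two processes. Given $(u,v)$, these are independent and have intensity $\lambda_u/2$. Arrange the $N'$ points of the first process, in random order, into $\lfloor N'/m\rfloor$ blocks. Run the procedure of Lemma 4 on these blocks with target $uv^T$. If it succeeds, let $D$ be its output. If it fails, let $D$ be the statistic $U_k$ computed from the second process, with $\mu-\log2$ in place of $\mu$.

Let $\varpi(u)$ be the probability of failure. Then
$$E_{u,v}D-uv^T=\varpi(u)\{\tilde k(u)-u\}v^T,$$
$$E_{u,v}|D|^2\le Ce^{\epsilon'|u|}(1+|v|^2)+\varpi(u)E_{u,v}|U_k|^2 .$$
In type (a), $\max_xu^T\phi(x)\ge c_0|u|$ for some $c_0>0$. Take $\epsilon'=c_0/3$. By (1),
$$\varpi(u)\le E\,e^{1-\alpha(u)N'/m}\le C\exp\{-c\,\alpha(u)A(u)\}\le C\exp(-ce^{c_0|u|/2}).$$

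Fix $c_1\le1/3$ so that $Cc_1\le1$ for the constant $C$ in (7). Then take $C_2$ large. There are two ranges of $u$.

- If $|u|\le c_1R$ and $|t|\le L$, the exponent in (7) is at most $C+C|u|+2R|t|$. By (9), $E_{u,v}|U_k|^2\le C\ell^{2p+4}e^{C|u|}(1+|v|^2)$. The conditional bias is $O(|v|/n)$.
- If $c_1R<|u|\le r_n$, then $|\tilde k(u)|\le e^{L^2}$ and $E_{u,v}|U_k|^2\le e^{L^2}(1+|v|^2)$. In this range $\varpi(u)\le e^{-L^3}$, provided that $c_0c_1C_2>6$.

Since $Ee^{C|u|}(1+|v|^2)$ is bounded over $\mathcal P$, (6) gives $\mathcal R_n\le Cn^{-1/2}\ell^{p+2}$. ∎

### Intercept type

Put $g(w)=\log A(w)$ for $w\in W$. Since $a^T\phi\equiv1$,
$$
u=a\{\log A(u)-g(w)\}+w. \tag{10}
$$
We estimate $\log A(u)$ from a count, and $g(w)$, $w$ and $v$ from blocks. Fix $\epsilon\in(0,1/7)$, and define
$$\mathcal G=\{u:|u|\le C_3\ell,\ A(u)\ge L^{-1+6\epsilon}\},$$
where $C_3$ is chosen so that $P(|u|>C_3\ell)\le e^{-\ell^2/\tau^2}$.

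Let $t_0\in K$ attain $\tau^2$. By (1), $A(u)\ge ce^{u^Tt_0}/(1+|u|)$. So if $|u|\le C_3\ell$ and $u\notin\mathcal G$, then $u^Tt_0\le-(1-7\epsilon)\ell$. Hence
$$
P(u\notin\mathcal G)\le2\exp\{-(1-7\epsilon)^2\ell^2/(2\tau^2)\}. \tag{11}
$$

*Step 1: a polynomial for $g$.* The function $g$ is Lipschitz. It extends analytically to a tube $|\operatorname{Im}w|\le c$, because $A(w)$ has positive real part there, and $|g(w)|\le C(1+|w|)$ on the tube.

Expand $g$ in tensor Chebyshev polynomials on the cube $[-r,r]^{p-1}$, with $r=\ell^4$. Applying the Bernstein ellipse bound in each variable (Trefethen, 2013, Theorem 8.1), the coefficient with multi-index $j$ is at most $Cr(1+c/r)^{-\sum j_i}$. Let $V$ be the truncation at degree $d'=\lceil\ell^7\rceil$ in each variable. Then $|V-g|\le e^{-c\ell^3}$ on the cube, and the absolute monomial coefficients of $V$ sum to at most $C^{d'}$.

Off the cube, $|V(w)|\le r^C(2|w|/r)^{pd'}\le\exp(Cd'|w|^2/r^2)$. Consequently,
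$$
|V(w)|\le C(1+|w|)\,e^{C|w|^2/\ell}\qquad\text{for all }w\in W. \tag{12}
$$
If $p=1$, then $V=g$ is a known constant.

*Step 2: estimating $e^{-\beta A}$ from a count.* Let $d=\lfloor L^{1-2\epsilon}\rfloor$. For $0<\beta<1$, put $\mathsf e_\beta(N)=(1-\beta)^N$. For $\beta\ge1$, put $\zeta=(\beta-1)/(\beta+1)$ and
$$\mathsf e_\beta(N)=(1-\zeta)\sum_{j\ge0}\zeta^j(-2)^N\binom{\min(j,d)}N .$$
If $N$ is Poisson with mean $A$, then $E(-2)^N\binom jN=e^{-A}\mathcal L_j(2A)$. By (3) and $\zeta\le e^{-1/\beta}$, for all $\beta>0$,
$$
\mathsf e_\beta(0)=1,\quad|\mathsf e_\beta|\le3^d,\quad|E\mathsf e_\beta(N)|\le1,\quad|E\mathsf e_\beta(N)-e^{-\beta A}|\le2e^{-d/\beta}. \tag{13}
$$

*Step 3: the statistic.* Use Lemma 4 with $\epsilon'=\epsilon/(4C_3)$ and $J=\lceil L^{\epsilon/2}\rceil$. Its success probability $\varsigma=1-\{1-\alpha(u)\}^J$ is at least $1-\exp(-cL^{\epsilon/4})$ on $\mathcal G$.

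Put $I=(pd'+1)Jm$, so that $I+1\le L^\epsilon$. Split the marked points at random into $I+1$ processes, with counts $N_0,\dots,N_I$. Given $(u,v)$, these processes are independent, and each count has mean $A'=A(u)/(I+1)$. With $\beta_1=L^{1-3\epsilon}$, define
$$\hat l=\log(I+1)+\int_{1/n}^{\beta_1}\{e^{-\beta}-\mathsf e_\beta(N_0)\}\frac{d\beta}\beta,\qquad\Omega=\prod_{i=1}^I\{1-\mathsf e_{\beta_1}(N_i)\}.$$

We use Frullani's formula $\log A'=\int_0^\infty(e^{-\beta}-e^{-\beta A'})\,d\beta/\beta$, whose integrand has constant sign. Together with (13), it gives, for all $u$,
$$|E_{u,v}\hat l\,|\le C(\ell+|u|),\qquad 0\le E_{u,v}\Omega\le2 .$$
On $\mathcal G$ we have $\beta_1A'\ge L^{2\epsilon}$ and $A'\le L^C$, and always $d/\beta_1\ge L^\epsilon/2$. So on $\mathcal G$,
$$|E_{u,v}\hat l-\log A(u)|+|E_{u,v}\Omega-1|\le C\exp(-cL^\epsilon).$$

The weight $\Omega$ vanishes unless $N_1,\dots,N_I\ge1$. On that event, choose one point at random from each of these $I$ processes. Given the counts, the chosen points are independent with density $\lambda_u/A(u)$. They supply $pd'+1$ independent runs of the procedure in Lemma 4.

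Use one run to obtain $\hat v$, and the other $pd'$ runs to obtain independent estimates of $w$. Let $\hat w$ be the first of these estimates. Let $\hat V$ be obtained from $V$ by using a different estimate for each factor of a monomial. Its conditional mean is $V(\varsigma w)$. Set
$$D=\Omega\,\{a(\hat l-\hat V)+\hat w\}\,\hat v^T,$$
with $D=0$ when $\Omega=0$. By independence,
$$E_{u,v}D=(E_{u,v}\Omega)\,\big[a\{E_{u,v}\hat l-V(\varsigma w)\}+\varsigma w\big]\,\varsigma v^T .$$

*Step 4: the risk.* On $\mathcal G$, (10) and the preceding estimates bound the conditional bias by $C|v|e^{-c\ell^3}$. Off $\mathcal G$, (12) bounds it by $C(\ell+|u|)e^{C|u|^2/\ell}|v|$. For large $n$, this last variable has $L^{1/\epsilon}$ norm at most $C\ell$. By Hölder's inequality, the bias term in (6) is at most
$$Ce^{-c\ell^3}+C\ell\,P(u\notin\mathcal G)^{1-\epsilon}.$$

For $|u|\le r_n$, Lemma 4 and (13) give
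$$E_{u,v}|D|^2\le(1+|v|^2)\exp(CdI+Cd'r_n)=(1+|v|^2)\,n^{o(1)},$$
because $dI\le L^{1-\epsilon}$. Combining (6) and (11),
$$\limsup_{n\to\infty}\ell^{-2}\log\mathcal R_n\le-(1-\epsilon)(1-7\epsilon)^2/(2\tau^2).$$
Let $\epsilon\downarrow0$. This completes the proof of Theorem 1. ∎

## S4 Proof of Theorem 2

Write $G=v_\circ^T\psi_\circ$, where $\psi_\circ$ is an orthonormal basis of $\mathcal B$. Since $Eu=0$, we have $\Gamma(x,x')=\phi(x)^TE(uv_\circ^T)\psi_\circ(x')$. The construction in S3 for $1\notin\Phi$ applies to $(v_\circ,\psi_\circ)$ and the uncentered responses. Without the final projection, it requires knowledge only of $\mu$, $\phi$ and an upper bound for $\|\Sigma_u\|$. Its proof does not use $Ev=0$ or the orthonormality of $\phi$.

We first estimate $\theta=(\mu,\phi,\Sigma_u)$ from the grids of half of the subjects. Put $c_u(x,x')=\phi(x)^T\Sigma_u\phi(x')$. Then
$$\log\rho_1(x)=\mu(x)+\tfrac12c_u(x,x),\qquad\log\rho_2(x,x')=\log\rho_1(x)+\log\rho_1(x')+c_u(x,x').$$
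Both functions belong to known finite-dimensional spaces. On a space with basis $f_i$, the map $f\mapsto(\int f_ie^f)_i$ is the gradient of a function with positive definite Hessian. It is therefore a diffeomorphism onto an open set. Its values at $\log\rho_1$ and $\log\rho_2$ have unbiased estimators with finite variance, namely sums over points and over pairs.

The delta method gives $\sqrt n$-consistent estimators of $\mu$ and $c_u$. The nonzero eigenvalues of $c_u$ are simple, so we obtain $\hat\theta=\theta+O_P(n^{-1/2})$, up to the signs of the components. Changing the signs of $\phi_k$ and $u_k$ together leaves $\Gamma$ unchanged, so we may argue separately for each of the finitely many sign patterns. Round $\hat\theta$ to a grid of mesh $1/n$, which makes all later choices measurable.

By the inverse function theorem, the lower bound on $\Pi^{*p}$ in Lemma 3 persists under small $C^1$ perturbations of $\phi$. Each $\theta$ with linearly independent $1,\phi_1,\dots,\phi_p$ therefore has a bounded neighbourhood on which all constants of the construction can be fixed. Choose $C_1$ there to allow for $\|\Sigma_u\|$ up to one plus its supremum on the neighbourhood. Cover this open set of parameters by countably many such neighbourhoods.

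Apply the construction to the second half of the sample, using $(\hat\mu,\hat\phi)$ and the constants of the first neighbourhood that contains $\hat\theta$. Call the resulting average $\hat\Sigma_\circ$, and put $\hat\Sigma_\circ=0$ if there is no such neighbourhood. With probability tending to one, the index of the selected neighbourhood is bounded by a fixed number.

Condition on the first half, and let $P'$ be the law of the second half. Let $P''$ be the law it would have if the intensities were $\exp(\hat\mu+u^T\hat\phi)$ and $(u,v_\circ)$ kept its true distribution. Consider the event
$$F_n=\{|\hat\Sigma_\circ-E(uv_\circ^T)|>n^{-1/2}\exp(CL^{3/4})\}.$$
For large $C$, the bounds in S3 and Chebyshev's inequality give $P''(F_n)\to0$, uniformly over $\hat\theta$ near $\theta$.

Given the scores, the Kullback–Leibler divergence between the two Poisson laws is at most $C|\hat\theta-\theta|^2e^{C|u|}$. The responses have the same conditional law under both. Hence
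$$\mathrm{KL}(P'\|P'')\le Cn|\hat\theta-\theta|^2=O_P(1).$$
The inequality
$$P'(F_n)\le\frac{\mathrm{KL}(P'\|P'')+\log2}{\log\{1/P''(F_n)\}}$$
shows that $P'(F_n)\to0$ in probability. Take $\hat\Gamma_n(x,x')=\hat\phi(x)^T\hat\Sigma_\circ\psi_\circ(x')$. ∎

## S5 Proof of Theorem 3

Suppose $1\notin\Phi$. The statistic $U_k$ in Lemma 3 is a finite linear combination of sums over tuples of marked points, and it is integrable by (7). The product densities therefore determine $EU_k=\int k(t)\mathcal M(t)dt$ for every admissible $k$. They thus determine $\mathcal M$ on an open set. Since $\mathcal M$ is entire, they determine $\nabla\mathcal M(0)=\Sigma_{uv}$.

Suppose $a^T\phi\equiv1$. We adapt the lognormal example of Stieltjes (1894) and Heyde (1963). Let $h(u)=\sin(\pi a^T\Sigma_u^{-1}u)$, and let $P$ have density $1+h(u)\operatorname{sgn}v_1$ with respect to the independent coupling. Since $Eh(u)=0$, we have $P\in\mathcal P$. The Gaussian integral gives
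$$E\{h(u)e^{u^Tt}\}=\exp\{(t^T\Sigma_ut-\pi^2a^T\Sigma_u^{-1}a)/2\}\,\sin(\pi a^Tt).$$
This vanishes at $t=\phi(x_1)+\dots+\phi(x_m)$, where $a^Tt=m$. All marked product densities therefore equal those of the independent coupling. The gradient at $t=0$ is
$$E\,uh(u)=\pi a\exp(-\pi^2a^T\Sigma_u^{-1}a/2)\ne0,$$
so $\Sigma_{uv}\ne0$ under $P$. ∎
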